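\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\smin}{\underline{\sigma}}
\newcommand{\smax}{\overline{\sigma}}
\newcommand{\mmax}{\overline{m}}

\title{A Short Proof of the Dimension-Uniform Discretization Bound\\
for Preconditioned Annealed Langevin Dynamics\\
via Label Resampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

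\maketitle

\begin{abstract}
A sampler for a measure on a function space should keep its accuracy as more coordinates are resolved. Baldassari, Garnier, S\o{}lna and de Hoop proved such a guarantee, in Kullback--Leibler (KL) divergence, for an exponential-integrator discretization of preconditioned annealed Langevin dynamics (ALD) on Gaussian mixtures. Most of their proof is spent on the variation of the mixture score along a nonlinear diffusion. We give a short proof in which this quantity does not appear. At each mesh point, we redraw the component label from its posterior and follow the Gaussian dynamics of that component for one step. The analysis then reduces to an elementary inequality for centered Gaussian shifts and a covariance computation for a scalar Ornstein--Uhlenbeck process. We recover the full theorem, with the same annealing term, for finite or countable mixtures and arbitrary meshes. The argument needs only six of the eleven original summability conditions, gives an explicit constant, and lowers the horizon factor in the discretization error from $1+T^2$ to $\max\{1,T\}$.
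\end{abstract}

\section{Introduction}

When a target distribution lives on a function space, any algorithm sees only finitely many of its coordinates \cite{stuart,cotter}. An error bound is then informative only if it survives an increase in their number. For multimodal targets, a natural candidate algorithm is annealed Langevin dynamics (ALD), which starts from a smoothed target and runs a Langevin diffusion while the smoothing is withdrawn \cite{song,guo}.

Baldassari, Garnier, S\o{}lna and de Hoop established dimension-uniform guarantees for preconditioned ALD on Gaussian mixtures, first in continuous time \cite{bgsd-ct} and then after discretization \cite{bgsd}. The main result of the second paper \cite[Theorem~4.1]{bgsd} concerns their exact-linear-part (ELP) scheme. Provided that eleven spectral series converge, it bounds the terminal KL error, in every dimension, by an explicit annealing term of order $1/T$ plus a multiple of $(1+T^2)h_{\max}$. Here $T$ is the horizon and $h_{\max}$ is the largest step.

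Their proof compares the scheme with a nonlinear diffusion that has the annealed laws as marginals. It must therefore track how the mixture responsibilities, that is, the posterior probabilities of the components, change during a step. This takes eleven lemmas, covering moments up to order eight, fourth moments of drifts and increments, and space and time derivatives of the responsibilities. A localized Girsanov argument then assembles them. Since each component on its own is Gaussian, it is natural to ask:

\begin{center}
\emph{Can the discretization error be bounded one component at a time,\\ with no regularity estimate on the responsibilities?}
\end{center}

We show that it can. The ELP step for the mixture is Gaussian, and its mean is the posterior average of the means of the ELP steps for the individual components. Drawing a label from the posterior thus shifts the mean by a \emph{centered} random vector, of size $O(\sqrt h)$ relative to the noise of a step of length $h$. Centering makes the KL cost of this shift $O(h^2)$ (Lemma~\ref{lem:label}). Once the label is drawn, the coordinates decouple and the remaining error is a scalar Gaussian computation (Lemma~\ref{lem:component}). Bayes' rule is the only property of the responsibilities that we use.

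Section~\ref{sec:background} fixes the setting. Section~\ref{sec:elp} states the resulting bound (Theorem~\ref{thm:main}), derives the theorem of \cite{bgsd} from it (Corollary~\ref{cor:original}), and exhibits targets that the original conditions exclude (Proposition~\ref{prop:example}). Appendix~\ref{app:proofs} contains the complete proofs, which invoke no result of \cite{bgsd} or \cite{bgsd-ct}.

\paragraph{Related Work.}
The closest work is \cite{bgsd}, which contains the only earlier proof of the theorem known to us. The scheme, the notation and the decomposition of the score into affine corrections are taken from there. The comparison of ALD with a process that follows the annealing path exactly is due to Guo, Tao and Chen \cite{guo}, who build on the Girsanov analyses of \cite{dalalyan,chen}. We use the same reference drift as \cite{bgsd}, but only for a one-dimensional Gaussian. Other discretization analyses of annealed dynamics \cite{cordero,habring,nitanda} treat general targets in a fixed dimension under regularity assumptions on the drift.

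That a centered perturbation of a Gaussian step has a second-order cost is known from stochastic-gradient sampling. Das, Nagaraj and Raj \cite{das} combine this fact with the KL chain rule to compare stochastic-gradient and full-gradient Langevin chains, and Paulin and Whalley \cite{paulin} prove general Gaussian convolution inequalities of this kind. Lemma~\ref{lem:label} is a variant built from standard tools. These are the formula for moments of a mixture likelihood ratio \cite{ingster}, Hoeffding's lemma \cite{hoeffding}, and the weak triangle inequality for R\'enyi divergences \cite{mironov}. A general framework for passing from one-step errors to KL bounds is developed in \cite{altschuler}.

Finally, redrawing a label from its posterior is the data-augmentation step of Gibbs samplers for mixtures \cite{diebolt}, and componentwise arguments appear in the study of tempering and annealing \cite{ge,he}. Our contribution is to use the redrawn label to build the reference chain, so that the exact mixture score plays the role of the mean of a stochastic gradient. The sampler itself is unchanged.

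\section{Continuous-Time Background}\label{sec:background}

We adopt the model of \cite{bgsd} without modification.

\paragraph{Gaussian Mixtures and Their Truncations.}
Let $I$ be a finite or countable set of labels, with weights $w_i>0$ summing to one. In a fixed orthonormal basis of a separable Hilbert space, component $i$ has independent Gaussian coordinates with means $m_{ij}$ and variances $\sigma_{ij}$, where $\sum_j(m_{ij}^2+\sigma_{ij})<\infty$. Keeping the first $d$ coordinates gives the target
\[
\rho_\star^d=\sum_{i\in I}w_i\bigotimes_{j=1}^d\cN(m_{ij},\sigma_{ij}).
\]
The envelopes
\[
\smin_j:=\inf_{i}\sigma_{ij},\qquad
\smax_j:=\sup_{i}\sigma_{ij},\qquad
\mmax_j:=\sup_{i}|m_{ij}|
\]
are assumed finite, with $\smin_j>0$. We also fix a summable smoothing spectrum $\lambda_j\ge0$ and a preconditioner spectrum $\gamma_j>0$, and abbreviate
\[
\delta_j:=\smax_j-\smin_j,\qquad M_j:=\smax_j+\lambda_j+\mmax_j^2 .
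\]

\paragraph{The Annealing Path and Its Score.}
For $T>0$ and $t\in[0,T]$, put
\[
\kappa_t:=1-t/T,\qquad
v_{i,t,j}:=\sigma_{ij}+\kappa_t\lambda_j,\qquad
b_{t,j}:=\smin_j+\kappa_t\lambda_j .
\]
The smoothed components and the annealing path are
\[
\varphi_{i,t}^d:=\bigotimes_{j=1}^d\cN(m_{ij},v_{i,t,j}),
\qquad
\rho_t^d:=\sum_{i\in I}w_i\varphi_{i,t}^d,
\]
so that $\rho_T^d=\rho_\star^d$. We identify these laws with their densities. The responsibilities $p_{i,t}^d$ are defined by Bayes' rule,
\begin{equation}\label{eq:bayes}
p_{i,t}^d(x)\,\rho_t^d(x)=w_i\,\varphi_{i,t}^d(x).
\end{equation}
With $\Gamma^d=\Diag(\gamma_1,\dots,\gamma_d)$, preconditioned ALD is the diffusion with drift $\Gamma^d\nabla\log\rho_t^d$ and noise $\sqrt{2\Gamma^d}\,dW_t$, started from $\rho_0^d$. Its score satisfies $\partial_j\log\rho_t^d(x)=-x_j/b_{t,j}+G_{t,j}^d(x)$, where
\begin{equation}\label{eq:G}
G_{t,j}^d(x):=\sum_{i\in I}p_{i,t}^d(x)\,c_{i,t,j}(x_j),
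\qquad
c_{i,t,j}(y):=\frac{y}{b_{t,j}}-\frac{y-m_{ij}}{v_{i,t,j}} .
\end{equation}

\section{Dimension-Uniform Discretization via Label Resampling}\label{sec:elp}

\paragraph{Definition of the Scheme.}
Take any mesh $0=t_0<\dots<t_N=T$, with steps $h_n:=t_{n+1}-t_n$ and $h_{\max}:=\max_nh_n$. For a constant $g\in\R$, consider on $[t_n,t_{n+1}]$ the scalar equation
\begin{equation}\label{eq:frozen}
dy_t=\gamma_j\Big(-\frac{y_t}{b_{t,j}}+g\Big)dt+\sqrt{2\gamma_j}\,dW_t .
\end{equation}
Started from $y$, its solution has terminal law $\cN(\phi_{n,j}y+\psi_{n,j}g,\,V_{n,j})$. Here, with $\Phi_{n,j}(t):=\exp\big(-\int_t^{t_{n+1}}\gamma_jb_{u,j}^{-1}\,du\big)$,
\begin{equation}\label{eq:coefficients}
\phi_{n,j}:=\Phi_{n,j}(t_n),\qquad
\psi_{n,j}:=\gamma_j\int_{t_n}^{t_{n+1}}\Phi_{n,j}(t)\,dt,\qquad
V_{n,j}:=2\gamma_j\int_{t_n}^{t_{n+1}}\Phi_{n,j}(t)^2\,dt .
\end{equation}

\begin{definition}[ELP scheme of \cite{bgsd}]\label{def:elp}
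Draw $Y_0^d\sim\rho_0^d$ and iterate
\begin{equation}\label{eq:elp}
Y_{n+1,j}^d=\phi_{n,j}Y_{n,j}^d+\psi_{n,j}\,G_{t_n,j}^d(Y_n^d)+\xi_{n,j},
\qquad j=1,\dots,d,
\end{equation}
with independent noises $\xi_{n,j}\sim\cN(0,V_{n,j})$. The output is $Y_T^d:=Y_N^d$.
\end{definition}

\paragraph{An Explicit KL Bound.}
The error of the scheme is governed by four series $S_0,\dots,S_3$, which we list after the statement.

\begin{theorem}\label{thm:main}
Suppose that the series \eqref{eq:S0}--\eqref{eq:S3} converge, and let $C_{\mathrm{disc}}:=\frac32(S_1+S_2)+36S_3^2$. Then, for every $T>0$ and every mesh,
\[
\sup_{d\ge1}\KL\big(\rho_\star^d\,\|\,\Law(Y_T^d)\big)
\le
\frac1{8T}\sum_{j\ge1}\frac{\lambda_j^2}{\gamma_j\smin_j}
+C_{\mathrm{disc}}\max\{1,T\}\,h_{\max}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. Each series accounts for one source of error.
\begin{itemize}
\item The cost of making one component follow its annealing path is measured by
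\begin{equation}\label{eq:S0}
S_0:=\sum_{j\ge1}\frac{\lambda_j^2}{\gamma_j\smin_j};
\end{equation}
see Lemma~\ref{lem:component}.

\item The cost of freezing the affine correction of one component is measured by
\begin{equation}\label{eq:S12}
S_1:=\sum_{j\ge1}\frac{\gamma_j^2\delta_j^2}{\smin_j^4},
\qquad
S_2:=\sum_{j\ge1}\gamma_j\lambda_j^2\Big(\frac{\mmax_j^2}{\smin_j^4}+\frac{\delta_j^2}{\smin_j^5}\Big).
\end{equation}
The first comes from the random motion and the second from the schedule; see again Lemma~\ref{lem:component}.

\item The size of the shift caused by drawing a label is measured by
\begin{equation}\label{eq:S3}
S_3:=\sum_{j\ge1}\gamma_j\Big(\frac{\delta_j^2M_j}{\smin_j^4}+\frac{\mmax_j^2}{\smin_j^2}\Big),
\end{equation}
which enters through Lemma~\ref{lem:label}.
\end{itemize}

\paragraph{Recovering the Original Theorem.}
Conditions (9)--(15) of \cite{bgsd} require eleven series to converge. One of them is $S_0$, and five others are
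\begin{gather*}
R_1:=\sum_{j\ge1}M_j,\qquad
R_2:=\sum_{j\ge1}\gamma_j,\qquad
R_3:=\sum_{j\ge1}\gamma_j\frac{\delta_j^2+\smin_j^2\mmax_j^2}{\smin_j^4},\\
R_4:=\sum_{j\ge1}\gamma_j\frac{\lambda_j^2\delta_j^2M_j}{\smin_j^6},\qquad
R_5:=\sum_{j\ge1}\gamma_j\frac{\lambda_j^2\mmax_j^2}{\smin_j^4}.
\end{gather*}
These appear there in (9), (10), (11), (13) and (14), respectively. The next statement, proved in Appendix~\ref{app:original}, is therefore \cite[Theorem~4.1]{bgsd} with the remaining five hypotheses removed.

\begin{corollary}\label{cor:original}
Suppose that $S_0,R_1,\dots,R_5$ are finite, and let $C:=\frac32(R_2R_3+R_4+R_5)+36(1+R_1)^2R_3^2$. Then, for every $T>0$ and every mesh,
\[
\sup_{d\ge1}\KL\big(\rho_\star^d\,\|\,\Law(Y_T^d)\big)\le\frac{S_0}{8T}+C(1+T^2)h_{\max}.
\]
In particular, for $\varepsilon_{\mathrm{ann}},\varepsilon_{\mathrm{disc}}>0$, the left side is at most $\varepsilon_{\mathrm{ann}}+\varepsilon_{\mathrm{disc}}$ whenever $T\ge S_0/(8\varepsilon_{\mathrm{ann}})$ and $C(1+T^2)h_{\max}\le\varepsilon_{\mathrm{disc}}$.
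\end{corollary}

\paragraph{ELP Beyond the Original Conditions.}
One of the removed hypotheses is $\sum_j\sup_{i,\ell}|m_{ij}-m_{\ell j}|^2/\smin_j^2<\infty$. It does not involve $(\gamma_j)$, so when it fails, no preconditioner can restore it. The following target, checked in Appendix~\ref{app:example}, is of this kind.

\begin{proposition}\label{prop:example}
Let $I=\{1,2\}$, with $m_{1j}=-m_{2j}=j^{-5}$, $\sigma_{1j}=\lambda_j=j^{-6}$, $\sigma_{2j}=j^{-6}+j^{-9}$ and $\gamma_j=j^{-4}$. Then Theorem~\ref{thm:main} applies, although $\sum_j|m_{1j}-m_{2j}|^2/\smin_j^2=\infty$.
\end{proposition}

\section{Discussion and Future Work}

The terminal law of the ELP scheme can be compared with the target through any chain that has the annealed laws as marginals at the mesh points. Choosing a chain that is Gaussian given a freshly drawn label removes all regularity estimates for the mixture score from the proof.

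The resulting conditions also show when the preconditioner needs no damping. A coordinate with $\delta_j=\mmax_j=0$ contributes nothing to $S_1$, $S_2$ or $S_3$, in agreement with the fact that ELP integrates it exactly. Hence, for a common covariance and means supported on finitely many coordinates, $S_0<\infty$ is enough. The decay of $(\gamma_j)$ assumed for that regime in \cite[Proposition~C.1]{bgsd} can be dropped.

We do not claim that our conditions are necessary or that the order in $h_{\max}$ is optimal. Like \cite{bgsd}, we assume exact scores, exact initialization and a common eigenbasis. An inexact initial law simply adds $\KL(\rho_0^d\,\|\,\Law(Y_0^d))$ to the bound, by the recursion \eqref{eq:recursion}. Lemma~\ref{lem:label} holds for arbitrary covariance matrices, so the main task in a non-diagonal extension would be a matrix version of Lemma~\ref{lem:component}.

\appendix

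\section{Proofs of Section~\ref{sec:elp}}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We bound the growth of the KL error over one step. Lemma~\ref{lem:label} reduces this to a single component, and Lemma~\ref{lem:component} treats that component.

\paragraph{Notation and Standard Facts.}
Fix $d$ and $n$, omit the superscript $d$, and write $s:=t_n$ and $h:=h_n$. The ELP step from $x\in\R^d$, and the same step for component $i$ alone, have laws
\[
Q(x):=\bigotimes_{j=1}^d\cN\big(\phi_{n,j}x_j+\psi_{n,j}G_{s,j}(x),V_{n,j}\big),
\qquad
Q_i(x):=\bigotimes_{j=1}^d\cN\big(\phi_{n,j}x_j+\psi_{n,j}c_{i,s,j}(x_j),V_{n,j}\big).
\]

Relative entropy is jointly convex and additive over products. Beyond this, we use three textbook facts.
\begin{itemize}
\item \emph{Chain rule and data processing} \cite{dupuis}. For probability measures $\nu,\nu'$ and Markov kernels $K,K'$,
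\begin{equation}\label{eq:chain}
\KL(\nu K\,\|\,\nu'K')\le\KL(\nu\,\|\,\nu')+\int\KL\big(K(x)\,\|\,K'(x)\big)\,\nu(dx).
\end{equation}

\item \emph{Donsker--Varadhan inequality} \cite{dupuis}. For measurable $f$ bounded below,
\begin{equation}\label{eq:dv}
\int f\,d\nu\le\KL(\nu\,\|\,\nu')+\log\int e^f\,d\nu'.
\end{equation}

\item \emph{Girsanov bound for linear equations} \cite[Section~3.5]{karatzas}. Let $X,X'$ be scalar diffusions on $[s,s+h]$ with the same deterministic starting point and noise $\sqrt{2\gamma}\,dW_t$. Suppose that their drifts $f_t(y),f'_t(y)$ are affine in $y$, with coefficients continuous in $t$. Then
\begin{equation}\label{eq:girsanov}
\KL\big(\Law(X_{s+h})\,\|\,\Law(X'_{s+h})\big)\le\frac1{4\gamma}\int_s^{s+h}\E\,|f_t(X_t)-f'_t(X_t)|^2\,dt .
\end{equation}
No localization is required, since drifts of linear growth satisfy Bene\v{s}'s criterion \cite[Corollary~3.5.16]{karatzas}.
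\end{itemize}

\paragraph{The Cost of Drawing a Label.}
Shifting a standard Gaussian by a vector of length $r$ costs $r^2/2$ in KL divergence. For a centered random shift, the cost drops to order $r^4$.

\begin{lemma}\label{lem:label}
Let $(p_i)_{i\in I}$ be a probability vector and $V$ a positive definite matrix. Let $Q_i=\cN(\mu_i,V)$ and $Q=\cN(\mu,V)$, where $\mu=\sum_ip_i\mu_i$ and $\|V^{-1/2}(\mu_i-\mu)\|\le r$ for all $i$. Then, for any probability measures $P_i$ on $\R^d$,
\[
\KL\Big(\sum_ip_iP_i\,\Big\|\,Q\Big)\le\frac32\sum_ip_i\KL(P_i\,\|\,Q_i)+\frac94\,r^4 .
\]
\end{lemma}

\begin{proof}
After an affine change of variables, $\mu=0$ and $V$ is the identity. Put $P:=\sum_ip_iP_i$ and $\overline Q:=\sum_ip_iQ_i$. Let $\eta_1,\eta_2,\eta_3$ be independent random vectors with law $\sum_ip_i\,\mathrm{Dirac}(\mu_i)$. The density of $\overline Q$ with respect to $Q$ is
\[
L(y)=\E\exp\big(\eta_1\cdot y-\|\eta_1\|^2/2\big),
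\]
and $L\ge e^{-r^2/2}$ by Jensen's inequality. Integrating first in $y$ gives
\[
\int L^2\,d\overline Q=\int L^3\,dQ=\E\,e^{Z},
\qquad
Z:=\eta_1\cdot\eta_2+\eta_1\cdot\eta_3+\eta_2\cdot\eta_3 .
\]
Since $\E Z=0$ and $|Z|\le3r^2$, convexity of the exponential yields $\E e^Z\le\cosh(3r^2)\le e^{9r^4/2}$. Now \eqref{eq:dv} with $f=\log L^2$ gives
\[
\KL(P\,\|\,Q)=\KL(P\,\|\,\overline Q)+\frac12\int\log L^2\,dP
\le\frac32\KL(P\,\|\,\overline Q)+\frac94\,r^4 .
\]
Finally, $\KL(P\,\|\,\overline Q)\le\sum_ip_i\KL(P_i\,\|\,Q_i)$ by joint convexity.
\end{proof}

\paragraph{The Cost of One Gaussian Component.}
We next move a single component exactly along its annealing path, using a kernel close to $Q_i$.

\begin{lemma}\label{lem:component}
For each $i\in I$, there is a Markov kernel $P_i$ such that $\varphi_{i,s}P_i=\varphi_{i,s+h}$ and
\[
\int\KL\big(P_i(x)\,\|\,Q_i(x)\big)\,\varphi_{i,s}(dx)
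\le\frac{S_0h}{12T^2}+S_1h^2+\frac{S_2h^3}{T^2}.
\]
\end{lemma}

\begin{proof}
We take $P_i$ to be a product of one-dimensional kernels. By additivity, it suffices to bound the contribution of coordinate $j$ by the $j$-th terms of the three series. Drop the indices $i$ and $j$, and let the kernel be the transition from time $s$ to time $s+h$ of
\[
dX_t=-\Big(\gamma+\frac{\lambda}{2T}\Big)\frac{X_t-m}{v_t}\,dt+\sqrt{2\gamma}\,dW_t .
\]
Start from $X_s\sim\cN(m,v_s)$ and set $U_t:=(X_t-m)/\sqrt{v_t}$. Because $\dot v_t=-\lambda/T$,
\[
dU_t=-\frac{\gamma}{v_t}U_t\,dt+\sqrt{\frac{2\gamma}{v_t}}\,dW_t .
\]
This is a time-changed stationary Ornstein--Uhlenbeck process, so
\begin{equation}\label{eq:ou}
U_t\sim\cN(0,1),
\qquad
\E[U_sU_t]=\exp\Big(-\int_s^t\frac{\gamma}{v_u}\,du\Big)\ge1-\frac{\gamma(t-s)}{\smin}.
\end{equation}
In particular $X_{s+h}\sim\cN(m,v_{s+h})$, which is the first claim.

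By \eqref{eq:G}, the drift of $X$ equals $\gamma\big(-X_t/b_t+c_t(X_t)\big)-\lambda U_t/(2T\sqrt{v_t})$. The corresponding coordinate of $Q_i$ is the transition of \eqref{eq:frozen} with $g=c_s(X_s)$. Put $\Delta_t:=c_t(X_t)-c_s(X_s)$. Apply \eqref{eq:girsanov} conditionally on $X_s$ and then average. The contribution of the coordinate is at most
\begin{equation}\label{eq:split}
\frac1{4\gamma}\int_s^{s+h}\E\Big(\gamma\Delta_t-\frac{\lambda U_t}{2T\sqrt{v_t}}\Big)^2dt
\le
\gamma\int_s^{s+h}\E\Delta_t^2\,dt+\frac{\lambda^2h}{12T^2\gamma\smin},
\end{equation}
where we used $(y-z)^2\le4y^2+\frac43z^2$.

To compute $\E\Delta_t^2$, write
\[
c_t(X_t)=\frac m{b_t}+a_tU_t,
\qquad
a_t:=\frac{\sigma-\smin}{b_t\sqrt{v_t}} .
\]
Since $b_t,v_t\ge\smin$ and $\dot b_t=\dot v_t=-\lambda/T$,
\[
0\le a_t\le\frac{\delta}{\smin^{3/2}},
\qquad
|\dot a_t|\le\frac{3\lambda\delta}{2T\smin^{5/2}},
\qquad
\Big|\frac{d}{dt}\frac m{b_t}\Big|\le\frac{\lambda\mmax}{T\smin^2}.
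\]
Together with \eqref{eq:ou}, this gives
\begin{align*}
\E\Delta_t^2
&=\Big(\frac m{b_t}-\frac m{b_s}\Big)^2+(a_t-a_s)^2+2a_sa_t\big(1-\E[U_sU_t]\big)\\
&\le\frac{\lambda^2(t-s)^2}{T^2}\Big(\frac{\mmax^2}{\smin^4}+\frac{9\delta^2}{4\smin^5}\Big)+\frac{2\gamma\delta^2(t-s)}{\smin^4}.
\end{align*}
Hence the first term on the right of \eqref{eq:split} is at most
\[
\gamma\lambda^2\Big(\frac{\mmax^2}{\smin^4}+\frac{\delta^2}{\smin^5}\Big)\frac{h^3}{T^2}+\frac{\gamma^2\delta^2}{\smin^4}\,h^2 .
\]
Summing over $j$ proves the lemma.
\end{proof}

\paragraph{One-Step Recursion and Conclusion.}
The reference step draws a label from the posterior and then applies the kernel of that component.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define $P(x):=\sum_ip_{i,s}(x)P_i(x)$. By \eqref{eq:bayes} and Lemma~\ref{lem:component},
\[
\rho_sP=\sum_iw_i\,\varphi_{i,s}P_i=\rho_{s+h}.
\]
With $\mathcal E_n:=\KL(\rho_{t_n}\,\|\,\Law(Y_n))$, the chain rule \eqref{eq:chain} therefore gives
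\begin{equation}\label{eq:recursion}
\mathcal E_{n+1}\le\mathcal E_n+\int\KL\big(P(x)\,\|\,Q(x)\big)\,\rho_s(dx).
\end{equation}

We check the hypotheses of Lemma~\ref{lem:label} at a fixed $x$. The Gaussians $Q_i(x)$ and $Q(x)$ have the same covariance. By \eqref{eq:G}, the mean of $Q(x)$ is the average of the means of the $Q_i(x)$ with weights $p_{i,s}(x)$. For every $i$, the affine function $c_{i,s,j}$ has slope in $[0,\delta_j/\smin_j^2]$ and intercept in $[-\mmax_j/\smin_j,\mmax_j/\smin_j]$. Consequently,
\[
|c_{i,s,j}(x_j)-G_{s,j}(x)|\le\frac{\delta_j|x_j|}{\smin_j^2}+\frac{2\mmax_j}{\smin_j}.
\]
The Cauchy--Schwarz inequality in \eqref{eq:coefficients} gives $\psi_{n,j}^2/V_{n,j}\le\gamma_jh/2$. The squared normalized shift of the mean thus satisfies
\[
\sum_{j=1}^d\frac{\psi_{n,j}^2}{V_{n,j}}\,|c_{i,s,j}(x_j)-G_{s,j}(x)|^2
\le
h\sum_{j=1}^d\gamma_j\Big(\frac{\delta_j^2x_j^2}{\smin_j^4}+\frac{4\mmax_j^2}{\smin_j^2}\Big)=:r(x)^2 .
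\]
The fourth moment of $\cN(m,v)$ is at most $3(m^2+v)^2$, so $\|x_j^2\|_{L^2(\rho_s)}\le\sqrt3\,M_j$. By the triangle inequality, $\|r^2\|_{L^2(\rho_s)}\le4S_3h$.

Apply Lemma~\ref{lem:label} at each $x$, integrate against $\rho_s$ using \eqref{eq:bayes}, and then use Lemma~\ref{lem:component}:
\begin{align*}
\int\KL\big(P(x)\,\|\,Q(x)\big)\,\rho_s(dx)
&\le\frac32\sum_iw_i\int\KL\big(P_i(x)\,\|\,Q_i(x)\big)\,\varphi_{i,s}(dx)+36S_3^2h^2\\
&\le\frac{S_0h}{8T^2}+\Big(\frac32S_1+36S_3^2\Big)h^2+\frac{3S_2h^3}{2T^2}.
\end{align*}
The exchange of sum and integral involves only nonnegative terms, so it is valid for countable $I$.

Now sum \eqref{eq:recursion} over $n$, using $\mathcal E_0=0$, $\sum_nh_n=T$ and $\rho_T=\rho_\star$. We obtain
\[
\KL\big(\rho_\star\,\|\,\Law(Y_T)\big)
\le\frac{S_0}{8T}+\Big(\frac32S_1+36S_3^2\Big)Th_{\max}+\frac32S_2\,\frac{h_{\max}^2}{T}.
\]
The right side does not depend on $d$, and $h_{\max}\le T$. The theorem follows.
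\end{proof}

\subsection{Proof of Corollary~\ref{cor:original}}\label{app:original}

The inequalities $\gamma_j\le R_2$, $\smin_j\le M_j$ and $M_j\le R_1$ give, in this order,
\[
S_1\le R_2R_3,\qquad S_2\le R_4+R_5,\qquad S_3\le(1+R_1)R_3 .
\]
Thus Theorem~\ref{thm:main} applies with $C_{\mathrm{disc}}\le C$. Both claims follow because $\max\{1,T\}\le1+T^2$. \qed

\subsection{Proof of Proposition~\ref{prop:example}}\label{app:example}

Here $\smin_j=j^{-6}$, $\delta_j=j^{-9}$, $\mmax_j=j^{-5}$ and $M_j\le4j^{-6}$. The $j$-th terms of $S_0,S_1,S_2,S_3$ are therefore at most
\[
j^{-2},\qquad j^{-2},\qquad j^{-2}+j^{-4},\qquad 4j^{-4}+j^{-2},
\]
so all four series converge. On the other hand, $|m_{1j}-m_{2j}|^2/\smin_j^2=4j^2$, which is not summable. \qed

\end{document}
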